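\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Unrestricted maximum likelihood in a seasonal\\ hidden Markov model for rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daily rainfall can be simulated by a hidden Markov model in which each state has its own periodic scale factor. The maximum likelihood estimator of this model is known to be consistent for finite mixtures of exponential laws, on a compact parameter set, when the transition matrix is positive and invertible and the emission laws are linearly independent. We maximize the likelihood over all transition matrices, all seasonal profiles of a given degree and all non-increasing rainfall densities. We show that this estimator is strongly consistent at every identifiable parameter with an ergodic hidden chain and a logarithmic moment. When the states have different profiles and the period is long enough, we give an explicit necessary and sufficient condition for consistency, which allows singular transition matrices. For mixtures of exponentials of unknown, possibly infinite, order, all parameters converge at the rate $n^{-1/2}$ up to a logarithmic factor, without any penalty. Our conditions on the period are optimal within a factor of four.
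\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Rainfall generators provide the long synthetic records needed in hydrology and energy planning. In the generator of Touron \cite{T17}, a hidden Markov chain selects the weather type of each day. The amount of rain is drawn from a mixture of a mass at zero and exponential laws, and is then multiplied by a periodic factor attached to the current state. The fitted states are given a physical meaning, so it matters whether they converge to the true ones.

Theorem 1 of \cite{T17} states that the maximum likelihood estimator (MLE) is strongly consistent. The number of exponentials must be known, the true transition matrix must be invertible, and the emission laws must be linearly independent on every day. The maximization is over a compact set on which transition probabilities, rates and scale factors stay away from zero. That paper notes that these bounds are not imposed in practice. Its fit for Bremen also has, to the printed precision, a zero mixture weight and two equal rates, which the assumptions exclude.

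\subsection{Estimation in hidden Markov models}

Consistency of the MLE in parametric hidden Markov models (HMM) was proved in \cite{Leroux} and, in great generality, in \cite{DMOvH}. The limit is determined only up to equality of the laws of the observations, so identifiability has to be studied separately. There are two usual approaches.
\begin{itemize}
\item One can take an emission family whose finite mixtures are identifiable \cite{Leroux}. No rank condition is then needed. Rates for Gaussian emissions with known covariance were recently obtained in this setting \cite{Pham}. This approach does not apply when the emission laws are themselves mixtures.
\item One can assume that the transition matrix is invertible. Arbitrary emission laws are then identified if they are linearly independent \cite{GCR}, or merely distinct \cite{AHL}. The latter paper shows that invertibility cannot simply be dropped. It also proves consistency of the nonparametric MLE for mixing measures on a fixed compact set. For rates of penalized estimators, see \cite{DCGL,Leh}.
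\end{itemize}

\paragraph{Seasonality}
The closest extension of \cite{T17} is \cite{T19}, which allows periodic transitions and general parametric emissions. It keeps compactness, the lower bound on the transition probabilities, invertibility and linear independence. Trends are treated in \cite{LT}. For independent data, it is known that the variation of a covariate can identify a mixture of regressions with unknown error laws \cite{KL,Ma}. We borrow this idea, with the day of the year as the covariate. Here the covariate takes finitely many values, and a change of scale carries no information on dry days.

\subsection{Our contribution}

Theorem \ref{main} improves Theorem 1 of \cite{T17} in three ways.
\begin{itemize}
\item The bounds on the parameter set are removed, and the rainfall densities may be any non-increasing functions.
\item Linear independence is no longer assumed. For distinct seasonal profiles, invertibility is replaced by a condition that is necessary and sufficient.
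\item For mixtures of exponentials, convergence takes place at an almost parametric rate, and the number of components does not have to be chosen.
\end{itemize}
We assume that the period is long enough compared with the number of states. Such a condition is needed even in the setting of \cite{T17}, where none is stated.

Section 2 describes the model, states the theorem and proves it. Section 3 applies it to the original rainfall model and examines the conditions on the period. Section 4 lists what remains open.

\section{Model}

\subsection{Model description}

\subsubsection{Formulation of the model}

Fix a number of states $K$, a degree $d\ge1$ and an integer period $T>2d$. A \emph{day} is an integer modulo $T$. A \emph{profile} is a trigonometric polynomial
\[
s(t)=1+\sum_{l=1}^d\Big(a_l\cos\frac{2\pi lt}{T}+b_l\sin\frac{2\pi lt}{T}\Big)
\]
that is nonnegative on every day. Its average over the days is $1$, so the profiles form a compact set. A nonzero trigonometric polynomial of degree at most $d$ vanishes on at most $2d$ days. Hence, for profiles $s\ne s'$ and constants $c,c'>0$,
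\begin{equation}\label{zeros}
cs(t)=c's'(t)\quad\text{on at most $2d$ days.}
\end{equation}

We write $\|\cdot\|$ for the total variation norm, and $D_aG$ for the image of a measure $G$ under $y\mapsto ay$. Let $\mathcal G$ be the set of probability laws $G=p\delta_0+H$, where the \emph{wet part} $H$ has mass $q=1-p$ and a non-increasing density $h$ on $(0,\infty)$. We take $h$ left-continuous. For $a,b>0$,
\begin{equation}\label{mono}
h(y)\le 1/y,\qquad \|D_aH-D_bH\|\le2|\log(a/b)|.
\end{equation}
The second bound holds because $D_aH\ge(b/a)D_bH$ for $a\ge b$. Let $\mathcal G_{\exp}\subset\mathcal G$ be the class for which $h(y)=\int\lambda e^{-\lambda y}\Lambda(d\lambda)$, where $\Lambda$ is any measure of mass $q$ on $(0,\infty)$.

The set $\Theta$ consists of \emph{all} $\theta=(\Q,(s_k)_{k\le K},(G_k)_{k\le K})$, where $\Q$ is a $K\times K$ stochastic matrix, $s_k$ is a profile and $G_k=p_k\delta_0+H_k\in\mathcal G$. The hidden chain $(X_t)_{t\ge1}$ has transition matrix $\Q$ and initial law $\pi$. Given this chain, the observations $Y_t$ are independent, and the law of $Y_t$ on $\{X_t=k\}$ is
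\[
\nu_{k,t}=D_{s_k(t)}G_k.
\]
The law of $(Y_t)_{t\geq 1}$ is denoted by $\Pb^{\theta,\pi}$. We put
\[
\rho(\theta,\theta')=\max_{k,l}|\Q(k,l)-\Q'(k,l)|+\max_{k,t}|s_k(t)-s'_k(t)|+\max_k\|G_k-G'_k\|,
\]
and let $\bar\rho(\theta,\theta')$ be the minimum of $\rho$ over the relabellings of the states of $\theta$.

\subsubsection{The estimator}

Let $f_{k,t}$ be the density of $\nu_{k,t}$ with respect to $\mu=\delta_0+\mathrm{Lebesgue}$, and let $F_t(y)=\diag(f_{k,t}(y))_k$. The likelihood is
\[
L_{n,\pi}(\theta)=\pi F_1(Y_1)\Q F_2(Y_2)\cdots\Q F_n(Y_n)\one .
\]
Let $\bar L_n(\theta)$ be its sum over the $K$ deterministic initial states, so that $L_{n,\pi}\le\bar L_n$.

The data are generated by $\theta^*\in\Theta$ and an arbitrary initial law. Let $\Pb$ be their law and $L_n^\circ$ the corresponding likelihood. A sequence $\hat\theta_n\in\Theta$ is an \emph{approximate MLE} if, $\Pb$-almost surely,
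\begin{equation}\label{mle}
\bar L_n(\hat\theta_n)\ge L^\circ_n/n\quad\text{for all large }n.
\end{equation}
By \eqref{mono}, the likelihood is bounded on $\Theta$. If $\pi$ has positive entries, then \eqref{mle} holds for any estimator that maximizes $L_{n,\pi}$, exactly or within a constant factor, over $\Theta$ or over any subset containing $\theta^*$.

\subsection{Consistency of the maximum likelihood estimator}

When $\Q^*$ is irreducible, let $\pi^*$ be its stationary law and put $\Pb^*=\Pb^{\theta^*,\pi^*}$. We call $\theta^*$ \emph{identifiable} if, for every $\theta\in\Theta$ and every $\pi$, the equality $\Pb^{\theta,\pi}=\Pb^*$ implies that $\theta$ is a relabelling of $\theta^*$.

\begin{thm}\label{main}
Suppose that Assumptions A1 and A2 below hold.
\begin{enumerate}
\item[(i)] Every approximate MLE satisfies $\bar\rho(\hat\theta_n,\theta^*)\to0$ almost surely if and only if $\theta^*$ is identifiable.
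\item[(ii)] Under A3, $\theta^*$ is identifiable. Under A4, it is identifiable if and only if A5 holds.
\item[(iii)] Assume A6, together with either A3 or both A4 and A5. Then every approximate MLE with $\hat G_1,\dots,\hat G_K\in\mathcal G_{\exp}$ satisfies
\[
\bar\rho(\hat\theta_n,\theta^*)=O\big(n^{-1/2}(\log n)^\kappa\big)\quad\text{almost surely},
\]
where $\kappa$ depends only on $K$ and $d$. Under A3 one can take $\kappa=3/2$.
\end{enumerate}
\end{thm}

\begin{description}
\item[A1.] $T>2dK$, the matrix $\Q^*$ is irreducible and aperiodic, and $p_k^*<1$ and $s_k^*(t)>0$ for all states $k$ and days $t$.
\item[A2.] $\int(\log y)^2H_k^*(dy)<\infty$ for all $k$.
\item[A3.] $\Q^*$ is invertible, and there are two consecutive days on each of which the laws $\nu^*_{1,t},\dots,\nu^*_{K,t}$ are pairwise distinct.
\item[A4.] $T>4dK^2$, and the profiles $s_1^*,\dots,s_K^*$ are pairwise distinct.
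\item[A5.] If $v\in\R^K$ satisfies $\Q^*\diag(v)\Q^*=0$, and $v_k\ge0$ whenever $p_k^*=0$, then $v=0$.
\item[A6.] For all $k$, $G_k^*\in\mathcal G_{\exp}$ and $\int(y^b+y^{-b})H_k^*(dy)<\infty$ for some $b\in(0,1]$.
\end{description}

\paragraph{Comments}
None of these assumptions restricts the set over which the likelihood is maximized. Assumption A5 holds if $\Q^*$ is invertible. It also holds whenever there are no dry days, even for independent observations: then $v\ge0$ and $\pi^*v=\pi^*\Q^*\diag(v)\Q^*\one=0$. For any dry-day probabilities, it holds for the singular matrix
\[
\Q^*=\begin{pmatrix}1/2&1/2&0\\1/4&1/2&1/4\\0&1/2&1/2\end{pmatrix},
\]
as one sees from the entries $(1,3)$, $(1,1)$ and $(3,3)$ of $\Q^*\diag(v)\Q^*$.

We prove (ii), (i) and (iii) in this order. In Sections \ref{ident} and \ref{rate}, the constants $c$, $C$ and those implied by $O(\cdot)$ depend only on the true model.

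\subsubsection{Identifiability}\label{ident}

Let $\mathcal R$ be the commutative ring of finite formal sums $\alpha=\sum_{a>0}\alpha_aD_a$ with real coefficients, where $D_aD_b=D_{ab}$. For $\alpha\ne0$, let $\deg\alpha$ be the largest $a$ with $\alpha_a\neq0$. Degrees multiply, so $\mathcal R$ is an integral domain. It acts on the finite signed measures on $(0,\infty)$. The Mellin transforms
\[
\widehat H(u)=\int y^{iu}H(dy),\qquad\widehat\alpha(u)=\sum_a\alpha_aa^{iu}
\]
satisfy $\widehat{\alpha H}=\widehat\alpha\widehat H$. If $\alpha\ne0$, the zeros of $\widehat\alpha$ are isolated, so $\alpha H=0$ implies $H=0$.

The next lemma shows that distinct profiles force linear independence on most days, whatever the rainfall laws are.

\begin{lem}\label{direct}
Let $\sigma_1,\dots,\sigma_L$ be distinct profiles. Let $V_1,\dots,V_L$ be real vector spaces of finite signed measures on $(0,\infty)$, with $\sum_j\dim V_j\le N$. Among the days on which all $\sigma_j(t)$ are positive, there are at most $dN(N-1)$ on which the sum $\sum_jD_{\sigma_j(t)}V_j$ is not direct.
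\end{lem}

\begin{proof}
The $\mathcal R$-module generated by the $V_j$ is finitely generated and torsion-free. It therefore embeds $\mathcal R$-linearly in a finite power of $\mathcal R$: extend scalars to the fraction field, choose a basis and clear denominators. For a nonzero element $H$ of the module, let $c(H)$ be the largest degree of its nonzero coordinates.

We have $c(D_aH)=ac(H)$, and elements with pairwise distinct values of $c$ are linearly independent over $\R$. In particular, $c$ takes at most $\dim V_j$ values on $V_j\setminus\{0\}$. A nontrivial relation $\sum_jD_{\sigma_j(t)}H_j=0$ with $H_j\in V_j$ forces
\[
c(H_i)\sigma_i(t)=c(H_j)\sigma_j(t)
\]
for some $i\ne j$ with $H_i,H_j\ne0$. There are at most $N(N-1)/2$ such equations. By \eqref{zeros}, each holds on at most $2d$ days.
\end{proof}

\paragraph{Sufficiency of A5 under A4.}
Suppose that $\Pb^{\theta,\pi}=\Pb^*$, and put $\pi(t)=\pi\Q^{t-1}$. For each profile $\sigma$ occurring in $\theta$ or $\theta^*$, let $V_\sigma$ be the span of the measures $H_l$ and $H_k^*$ attached to $\sigma$. Apply Lemma \ref{direct} with $N=2K$. Some $s_l$ vanishes on at most $2dK$ days, and
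\[
2dK+2dK(2K-1)=4dK^2<T.
\]
So there is a day $t$ on which all profiles are positive and the sum is direct. Comparing the two expressions for the law of $Y_t$ on $(0,\infty)$ gives
\[
\pi_k^*H_k^*=\sum_{l:\,s_l=s_k^*}\pi_l(t)H_l\qquad(1\le k\le K).
\]
The left side is nonzero, so each of the $K$ true profiles occurs exactly once in $\theta$. After relabelling, $s_k=s_k^*$, $q_k>0$ and $H_k/q_k=H_k^*/q_k^*$.

Put $W_{k,t}=D_{s_k(t)}H_k/q_k$. Call a day \emph{regular} if the $K$ laws $W^*_{k,t}$ are linearly independent. By Lemma \ref{direct}, at most $dK(K-1)$ days are irregular. For each $j\in\{1,2\}$, we can thus choose $t\le T$ such that $t$ and $t+j$ are regular. The laws of $Y_t$ on $(0,\infty)$ and of $(Y_t,Y_{t+j})$ on $(0,\infty)^2$ are
\begin{equation}\label{pairs}
\sum_k\pi_k(t)q_kW_{k,t},\qquad\sum_{k,l}\pi_k(t)q_k\,\Q^j(k,l)\,q_l\;W_{k,t}\otimes W_{l,t+j}.
\end{equation}
Since $W=W^*$, the coefficients agree with the true ones. Therefore
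\begin{equation}\label{lags}
\Q\diag(q)=\Q^*\diag(q^*),\qquad\Q^2\diag(q)=(\Q^*)^2\diag(q^*).
\end{equation}
Let $v_k=q_k^*/q_k-1$ and $V=\diag(v)$. The first equation gives $\Q=\Q^*(I+V)$. Substituting in the second gives $\Q^*V\Q^*=0$. Moreover $v_k\ge0$ if $p_k^*=0$. By A5, $v=0$, and hence $\theta=\theta^*$.

\paragraph{Necessity of A5 under A4.}
Let $v\neq0$ violate A5 and put $V=\diag(v)$. Then $\Q^*v=\Q^*V\Q^*\one=0$ and $\pi^*v=0$. For small $\varepsilon>0$, keep the true profiles and set
\[
\Q=\Q^*(I+\varepsilon V),\qquad\pi=\pi^*(I+\varepsilon V),\qquad G_k=\frac{G_k^*+\varepsilon v_k\delta_0}{1+\varepsilon v_k}.
\]
This defines an initial law and a parameter $\theta\in\Theta$. It is not a relabelling of $\theta^*$, because the profiles are distinct and $q\ne q^*$. Its likelihood is $L_{n,\pi^*}(\theta^*)$ with each $F_t^*(y)$ replaced by $F_t^*(y)+\varepsilon\one_{y=0}V$. Expand the product, using $\pi^*=\pi^*\Q^*$ and $\one=\Q^*\one$. Every factor $V$ then stands between two factors $\Q^*$, so all terms containing $V$ vanish. Thus $\Pb^{\theta,\pi}=\Pb^*$.

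\paragraph{Identifiability under A3.}
We follow the spectral approach of \cite{HKZ,T17}. As in \cite{AHL}, long stretches of past and future observations take the place of linear independence. For bounded $f$, write $F_t[f]=\diag(\int f\,d\nu_{k,t})_k$.

\begin{lem}\label{tests}
Assume A1 and A3. There are a multiple $m\ge2T$ of $T$ and $T+1$ consecutive times $t<m$ with the following property. For each such $t$, there are bounded functions $\phi_{t,1},\dots,\phi_{t,K}$ of $(Y_1,\dots,Y_{t-1})$ and $\psi_{t,1},\dots,\psi_{t,K}$ of $(Y_{t+1},\dots,Y_m)$ such that the matrices
\[
A_t(a,k)=\E[\phi_{t,a}\one_{X_t=k}],\qquad B_t(k,a)=\E[\psi_{t,a}\mid X_t=k]
\]
are invertible under $(\theta^*,\pi^*)$.
\end{lem}

\begin{proof}
Extend the true process, with stationary hidden chain, to all integer times. Let $\mathcal A_t$ be the space of rows $(\E[\phi\one_{X_t=k}])_k$, where $\phi$ is a bounded function of finitely many observations before $t$. Define the space $\mathcal B_t$ of columns $(\E[\psi\mid X_t=k])_k$ similarly, with observations after $t$. Both are $T$-periodic, and
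\[
\mathcal A_tF_t^*[f]\Q^*\subset\mathcal A_{t+1},\qquad\Q^*F_t^*[f]\mathcal B_t\subset\mathcal B_{t-1}.
\]
For $f=1$, invertibility and periodicity show that these inclusions are equalities. So the dimensions do not depend on $t$, and $\mathcal A_t$ and $\mathcal B_t$ are stable under every $F_t^*[f]$.

On a day with distinct emission laws, these matrices generate the algebra of all diagonal matrices. The vectors $\pi^*\in\mathcal A_t$ and $\one\in\mathcal B_t$ have no zero entry. Both spaces thus have dimension $K$ on that day, and hence on all days. Choose bases for $T+1$ consecutive times and shift by a large multiple of $T$.
\end{proof}

For any $(\theta,\pi)$, the expectations of $\phi_{t,a}f(Y_t)\psi_{t,a'}$, of $\phi_{t,a}\psi_{t+1,a'}$ and of $\phi_{t,a}$ are the entries of $A_tF_t[f]B_t$, $A_t\Q B_{t+1}$ and $A_t\one$. Let $\Delta$ be the norm of the difference between the laws of $(Y_1,\dots,Y_m)$ under $\Pb^{\theta,\pi}$ and $\Pb^*$. With $S_t=(A_t^*)^{-1}A_t$, we get, uniformly in $|f|\le1$,
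\begin{equation}\label{spec}
\begin{gathered}
S_tF_t[f]B_t=F_t^*[f]B_t^*+O(\Delta),\\
S_t\Q B_{t+1}=\Q^*B_{t+1}^*+O(\Delta),\qquad S_t\one=\one+O(\Delta).
\end{gathered}
\end{equation}
Using the first relation for $f$ and for the constant $1$ gives
\begin{equation}\label{comm}
S_tB_t=B_t^*+O(\Delta),\qquad\big(S_tF_t[f]-F_t^*[f]S_t\big)B_t=O(\Delta).
\end{equation}

Suppose now that $\Delta=0$. Then $S_t$ and $B_t$ are invertible, and
\[
S_t(k,l)(\nu_{l,t}-\nu^*_{k,t})=0.
\]
So for each $k$ and each day, some $l$ satisfies $\nu_{l,t}=\nu^*_{k,t}$. As $T>2dK$, the same $l$ occurs on more than $2d$ days. Comparing the smallest medians of the normalized wet parts and using \eqref{zeros}, we get $s_l=s_k^*$. It follows that $G_l=G_k^*$.

By A3, different $k$ give different $l$, so we may relabel $\theta$ to have $l=k$. On the two days of A3, $S_t$ is then diagonal. It equals $I$ because $S_t\one=\one$. Now \eqref{spec} and \eqref{comm} give $\Q=\Q^*$. This proves Theorem \ref{main}(ii).

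\paragraph{Remark}
Monotonicity was not used here. Part (ii) remains true when the $G_k$ are arbitrary laws on $[0,\infty)$.

\subsubsection{Strong consistency}

Suppose that $\Pb^{\theta,\pi}=\Pb^*$ and that $\theta$ is not a relabelling of $\theta^*$. Then $\bar L_n(\theta)\ge(\min_k\pi_k^*)L_n^\circ$ almost surely, so the constant sequence $\theta$ is an inconsistent approximate MLE. This proves one direction of (i). From now on, $\theta^*$ is identifiable.

We compactify $\Theta$ in the manner of Kiefer and Wolfowitz \cite{KW}. Define $\bar{\mathcal G}$ like $\mathcal G$, but with total mass at most one. Give it the topology of convergence of $p$ and of $L^1_{\rm loc}(0,\infty)$ convergence of $h$. By \eqref{mono} and Helly's theorem, it is compact and metrizable, and convergent densities converge at the continuity points of the limit. We use two consequences. The map $(G,y)\mapsto h(y)$ is upper semicontinuous. Convergence to a probability law holds in total variation, by Scheff\'e's lemma.

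Identify $\theta$ with the tuple $(\Q,(s_k),(G_k),(\nu_{k,t}))$, whose measures lie in $\bar{\mathcal G}$. Let $\bar\Theta$ be the closure of $\Theta$, a compact metrizable space. For $\gamma\in\bar\Theta$, the relation $\nu_{k,t}=D_{s_k(t)}G_k$ still holds when $s_k(t)>0$. Define $\bar L_n(\gamma)$ from $\Q$ and the $\nu_{k,t}$ as before. Define $\Pb^{\gamma,\pi}$ by sending the missing mass of each $\nu_{k,t}$ to an extra symbol.

\begin{lem}\label{boundary}
Let $\gamma\in\bar\Theta$, and let $\pi$ be invariant for the $T$-th power $\Q^T$ of its transition matrix. If $\Pb^{\gamma,\pi}=\Pb^*$, then $\gamma$ is a relabelling of $\theta^*$.
\end{lem}

\begin{proof}
Call $k$ active at time $t$ if $(\pi\Q^{t-1})_k>0$. Then $\nu_{k,t}$ is a probability law, since the extra symbol is never observed.

By invariance of $\pi$, a state $k$ that is active at some time $t$ is recurrent. It lies on a cycle of length $\ell\le K$, so it is active at all times $t+j\ell$, $j\geq0$. These cover at least $T/K>2d$ days, and $s_k$ is positive on one of them. Thus $G_k$ is a probability law.

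Let $\theta^{(j)}\in\Theta$ converge to $\gamma$. For a state $k$ as above, $G_k^{(j)}\to G_k$ in total variation. If $s_k(t)=0$, it follows that $\nu^{(j)}_{k,t}((\varepsilon,\infty))\to0$ for each $\varepsilon>0$, so $\nu_{k,t}$ has no wet part. If $k$ is also active at $t$, then $\nu_{k,t}=\delta_0=D_0G_k$.

We have shown that $\nu_{k,t}=D_{s_k(t)}G_k$ whenever $k$ is active at $t$. Replace $G_k$ by $\delta_0$ for the states that are never active. The resulting triple $\theta=(\Q,(s_k),(G_k))$ belongs to $\Theta$ and satisfies $\Pb^{\theta,\pi}=\Pb^*$. It is therefore a relabelling of $\theta^*$. By A1, no replacement was made and no profile vanishes. Hence $\gamma=\theta$.
\end{proof}

The next lemma separates laws by means of empirical frequencies, an idea also used in \cite{DMOvH}. It needs no forgetting property of the filter.

\begin{lem}\label{affinity}
If $\gamma\in\bar\Theta$ is not a relabelling of $\theta^*$, there are a closed ball $\mathcal U$ of positive radius around $\gamma$ and constants $a<1$ and $C_\gamma$ such that, for all $n$,
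\[
\int\Big(L_n^\circ\,\sup_{\mathcal U}\bar L_n\Big)^{1/2}d\mu^{\otimes n}\le C_\gamma a^n .
\]
\end{lem}

\begin{proof}
Let $\pi^1,\pi^2,\dots$ be the finitely many invariant laws of the recurrent classes of $\Q^T$. By Lemma \ref{boundary}, there are cylinder sets $Z_i$ with $\Pb^{\gamma,\pi^i}(Z_i)\ne\Pb^*(Z_i)$. Consider the limiting frequency of the indices $j$ for which $(Y_{jT+t})_{t\ge1}\in Z_i$. Under $\theta^*$, from any initial state, the ergodic theorem shows that it equals $\Pb^*(Z_i)$ for every $i$. Under $\gamma$, the chain $(X_{jT+1})_j$ enters some recurrent class $i$, and the frequency of $Z_i$ is then $\Pb^{\gamma,\pi^i}(Z_i)$.

The two laws are thus mutually singular for every pair of initial states. The Hellinger affinities of their first $N$ coordinates therefore tend to zero. So, for some multiple $N$ of $T$,
\[
\int\big(\bar L_N(\theta^*)\bar L_N(\gamma)\big)^{1/2}d\mu^{\otimes N}<1.
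\]

Put $w(0)=1$ and $w(y)=1/y$ for $y>0$. By \eqref{mono}, $\bar L_N\le K\prod_{t\le N}w(y_t)$ on $\bar\Theta$. Each $(wf^*_{k,t})^{1/2}$ is $\mu$-integrable, by A2, the Cauchy--Schwarz inequality and the finiteness of $\int_0^\infty y^{-1}(1+\log^2y)^{-1}dy$. By upper semicontinuity, $\sup_{\mathcal U}\bar L_N$ is measurable and decreases to $\bar L_N(\gamma)$ as $\mathcal U$ shrinks. Dominated convergence gives a ball with
\[
\int\Big(\bar L_N(\theta^*)\sup_{\mathcal U}\bar L_N\Big)^{1/2}d\mu^{\otimes N}<1.
\]
The entries of a transition matrix are at most one, so
\[
\bar L_{N+n}(y_1,\dots,y_{N+n})\le\bar L_N(y_1,\dots,y_N)\,\bar L_n(y_{N+1},\dots,y_{N+n}).
\]
Use $L_n^\circ\le\bar L_n(\theta^*)$ and cut the sample into blocks of length $N$. The last, incomplete block contributes a bounded factor.
\end{proof}

By Markov's inequality, $\Pb(\sup_{\mathcal U}\bar L_n\ge L_n^\circ/n)\le C_\gamma\sqrt n\,a^n$, which is summable. Fix $\varepsilon>0$. The closure in $\bar\Theta$ of $\{\theta\in\Theta:\bar\rho(\theta,\theta^*)\ge\varepsilon\}$ contains no relabelling of $\theta^*$, by Scheff\'e's lemma. It is therefore covered by finitely many such balls. By the Borel--Cantelli lemma and \eqref{mle}, $\hat\theta_n$ eventually avoids all of them. This proves Theorem \ref{main}(i).

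\subsubsection{Rate of convergence}\label{rate}

We work under the hypotheses of (iii). Under A3, let $m$ be given by Lemma \ref{tests}; otherwise let $m=2T$. For a small $\varepsilon_0>0$, let
\[
U=\{\theta\in\Theta:\ \rho(\theta,\theta^*)\le\varepsilon_0,\ G_k\in\mathcal G_{\exp}\text{ for all }k\}.
\]
By (i) and (ii), a relabelling of $\hat\theta_n$ eventually lies in $U$.

Some power of $\Q^*$ is positive. So the stochastic matrices near $\Q^*$ are geometrically ergodic with common constants, and their stationary laws are Lipschitz functions of the matrix. In this subsection, $\pi$ is the stationary law of $\Q$. As before, $\Delta=\Delta(\theta)$ is the norm of the difference between the laws of $(Y_1,\dots,Y_m)$ under $\Pb^{\theta,\pi}$ and $\Pb^*$. By \eqref{mono}, $\Delta=O(\varepsilon_0)$ on $U$. For small $\varepsilon_0$, the arguments of Section \ref{ident} show that $\Delta$ vanishes on $U$ only at $\theta^*$.

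We first bound $\rho$ in terms of $\Delta$, and then bound $\Delta(\hat\theta_n)$.

\begin{lem}\label{inverse}
If $\varepsilon_0$ is small enough, then $\rho(\theta,\theta^*)\le C\Delta\log^r(1/\Delta)$ on $U\setminus\{\theta^*\}$. Here $r=0$ under A3, and $r\le(K(2d+1))!$ under A4 and A5.
\end{lem}

\begin{proof}[Proof under A3]
On $U$, the matrix $S_t$ is close to $I$ and $B_t$ is close to $B_t^*$. So \eqref{comm} gives
\[
|S_t(k,l)|\,\|\nu_{l,t}-\nu_{k,t}^*\|=O(\Delta).
\]
Taking $k=l$ yields $\|\nu_{k,t}-\nu_{k,t}^*\|=O(\Delta)$ on every day. On the two days of A3, the off-diagonal entries of $S_t$ are $O(\Delta)$. On these days, \eqref{spec} and \eqref{comm} give $S_t=I+O(\Delta)$ and $B_t=B_t^*+O(\Delta)$. Hence $\Q=\Q^*+O(\Delta)$.

Fix $u\ne0$ with $\widehat H_k^*(u)\ne0$. On every day,
\[
\big(s_k(t)/s_k^*(t)\big)^{iu}\,\widehat H_k(u)=\widehat H_k^*(u)+O(\Delta).
\]
The ratios $s_k(t)/s_k^*(t)$ are close to $1$, so they differ from one another by $O(\Delta)$. Both profiles have average $1$, whence $s_k=s_k^*+O(\Delta)$. Finally, \eqref{mono} gives $\|G_k-G_k^*\|=O(\Delta)$.
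\end{proof}

\begin{proof}[Proof under A4 and A5]
\emph{Step 1: a nonzero minor.} Let $e_0=1,e_1,\dots,e_{2d}$ be the trigonometric basis. Let $\mathbf M$ be the matrix over $\mathcal R$ with rows indexed by the days $t$, columns indexed by the pairs $(k,j)$, and entries
\[
\frac{e_j(t)}{s_k^*(t)}\,D_{s_k^*(t)}.
\]
We claim that its columns are independent over $\mathcal R$. Let $x=(x_{k,j})$ be a nonzero vector over $\mathcal R$. For each $k$ whose block is nonzero, let $c_k$ be the largest degree in the block. Let $g_k$ be the coefficient of $D_{c_k}$ in $\sum_je_jx_{k,j}$. It is a nonzero trigonometric polynomial of degree at most $d$.

When $g_k(t)\ne0$, the contribution of block $k$ to $(\mathbf Mx)_t$ has degree $c_ks_k^*(t)$. Outside at most $2dK+dK(K-1)<T$ days, all the $g_k(t)$ are nonzero and these degrees are distinct. So $\mathbf Mx\ne0$, which proves the claim.

Consequently $\mathbf M$ has a nonzero minor $\omega\in\mathcal R$ of order $K(2d+1)$. Write
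\[
\widehat\omega(u)=\sum_{j=1}^r\omega_je^{iu\xi_j},
\]
with nonzero $\omega_j$ and distinct real $\xi_j$. Expanding the determinant shows that $r\le(K(2d+1))!$.

\emph{Step 2: the profiles.} Fix $u\ne0$ such that $\widehat\omega(u)$ and all $z_k^*=\pi_k^*\widehat H_k^*(u)$ are nonzero. Consider the smooth map
\[
\Psi(z,s)=\Big(\sum_kz_ks_k(t)^{iu}\Big)_{t\le T},\qquad z\in\mathbb C^K.
\]
Its derivative at $(z^*,s^*)$ in the direction $(\dot z,\dot s)$ is
\[
\Big(\sum_ks_k^*(t)^{iu-1}\big[\dot z_ks_k^*(t)+iuz_k^*\dot s_k(t)\big]\Big)_{t\le T}.
\]
The brackets are complex trigonometric polynomials of degree at most $d$. The complex matrix $(e_j(t)s_k^*(t)^{iu-1})$ has the nonzero maximal minor $\widehat\omega(u)$. So if the derivative vanishes, every bracket vanishes. Since $\dot s_k$ has no constant term, this gives $\dot z_k=0$ and then $\dot s_k=0$.

Thus $\Psi$ has an injective derivative, and hence a Lipschitz inverse on the image of a neighbourhood of $(z^*,s^*)$. For $z_k=\pi_k\widehat H_k(u)$, its coordinates are $\E[Y_t^{iu}\one_{Y_t>0}]$. Therefore $s_k=s_k^*+O(\Delta)$.

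\emph{Step 3: the wet parts.} Let $E_k=\pi_kH_k-\pi_k^*H_k^*$. By Step 2 and \eqref{mono}, on every day,
\[
\Big\|\sum_kD_{s_k^*(t)}E_k\Big\|=O(\Delta).
\]
This sum is $(\mathbf Mx)_t$, where $x_{k,j}$ is $E_k$ multiplied by the coefficient of $e_j$ in $s_k^*$. In particular $x_{k,0}=E_k$. Applying the adjugate of the submatrix that defines $\omega$, we get $\|\omega E_k\|=O(\Delta)$.

The function $\widehat\omega$ may have real zeros, so we cannot divide by it. We use the tails instead. Put $R=b^{-1}\log(1/\Delta)$, which is large when $\varepsilon_0$ is small. By A6, $H_k^*$ gives mass $O(\Delta)$ to $\{|\log y|>R\}$. So does $\pi_kH_k$, since its mass there is at most
\[
\Pb^{\theta,\pi}(Y_1>0,\ |\log Y_1|>R-C)\le\Delta+O(e^{-bR}).
\]
Let $\Phi$ be the Mellin transform of the restriction of $E_k$ to $\{|\log y|\le R\}$. Then, uniformly on $\R$,
\[
\Phi=\widehat E_k+O(\Delta),\qquad\widehat\omega\,\Phi=O(\Delta).
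\]
The function $\Phi$ is the Fourier transform of a finite measure on $[-R,R]$. Bernstein's inequality therefore gives $\|\Phi'\|_\infty\le R\|\Phi\|_\infty$. Hence $|\Phi|\ge\|\Phi\|_\infty/2$ on some interval $\mathcal I=[u_1,u_1+1/(4R)]$.

Let $\tau$ denote translation by $\eta=1/(4rR)$. Then
\[
2^{r-1}\max_{\mathcal I}|\widehat\omega|\ \ge\ \Big|\Big(\prod_{j=2}^r(\tau-e^{i\eta\xi_j})\,\widehat\omega\Big)(u_1)\Big|
=|\omega_1|\prod_{j=2}^r|e^{i\eta\xi_1}-e^{i\eta\xi_j}|\ \ge\ cR^{1-r}.
\]
It follows that $\|\Phi\|_\infty$ and $\|\widehat E_k\|_\infty$ are $O(\Delta R^{r-1})$.

The exponential law of rate $\lambda$ has Mellin transform $\lambda^{-iu}\Gamma(1+iu)$. So $|\widehat E_k(u)|\le2|\Gamma(1+iu)|\le Ce^{-|u|}$. Splitting the integral at $|u|=R$ gives $\|\widehat E_k\|_{L^2}=O(\Delta R^{r-1/2})$. In the variable $\log y$, apply Plancherel's identity and then the Cauchy--Schwarz inequality on $[-R,R]$. Adding the tails, we obtain
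\[
\|E_k\|=O(\Delta'),\qquad\text{where }\Delta'=\Delta R^r.
\]

\emph{Step 4: transitions and dry days.} By Steps 2 and 3, the quantities $\pi_kq_k$, $H_k/q_k$ and $W_{k,t}$ are within $O(\Delta')$ of their true values. Use \eqref{pairs} on regular days, where the fixed measures $W^*_{k,t}\otimes W^*_{l,t+j}$ are linearly independent. It shows that \eqref{lags} holds up to $O(\Delta')$. With $v_k=q_k^*/q_k-1$ and $V=\diag(v)$, we deduce
\[
\Q=\Q^*(I+V)+O(\Delta'),\qquad\Q^*V\Q^*=O(\Delta').
\]
The vector $v$ lies in the closed cone $\{v:v_k\ge0\text{ if }p_k^*=0\}$. By A5 and compactness of the unit sphere, $|v|\le C|\Q^*V\Q^*|$ on this cone. Thus $q$, $\Q$ and the $G_k$ are within $O(\Delta')$ of their true values.
\end{proof}

The last lemma rests on the small metric entropy of analytic mixtures, as does the work \cite{GvdV} on independent Gaussian mixtures.

\begin{lem}\label{marginal}
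Let $\varepsilon_n=C_0n^{-1/2}(\log n)^{3/2}$, with $C_0$ large enough. Almost surely, for all large $n$, every $\theta\in U$ with $\Delta(\theta)\ge\varepsilon_n$ satisfies $\bar L_n(\theta)<L_n^\circ/n$.
\end{lem}

\begin{proof}
Put $\eta=n^{-2}$ and $R_n=3b^{-1}\log n$. Let $\Omega_n$ be the event that $|\log Y_t|\le R_n$ for every $t\le n$ with $Y_t>0$. By A6, $\Pb(\Omega_n^c)=O(n^{-2})$.

\emph{Covering.} For $\theta\in U$, the function $g_{k,t}(x)=e^xf_{k,t}(e^x)$ is a mixture, of mass at most one, of the functions $\lambda e^x\exp(-\lambda e^x)$. It is therefore analytic and bounded by $1$ on the strip $|\operatorname{Im}x|\le1$. Its Taylor coefficients at real points are at most $1$ in modulus.

Record the following numbers to precision $\eta/4$: the entries of $\Q$, the $p_k$, and the first $\lceil\log_2(8/\eta)\rceil$ Taylor coefficients of each $g_{k,t}$ at each integer of $[-R_n-1,R_n+1]$. This divides $\{\theta\in U:\Delta(\theta)\ge\varepsilon_n\}$ into at most $\exp(C\log^3n)$ cells. Within a cell, the entries of $\Q$, the $p_k$ and the values of $g_{k,t}$ on $[-R_n,R_n]$ vary by at most $\eta$.

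Choose a point $\theta$ in a cell. Define a seasonal HMM $\gamma$, not necessarily in $\bar\Theta$, by
\[
\tilde\Q(k,l)=\frac{\Q(k,l)+\eta}{1+K\eta},\qquad
\tilde\nu_{k,t}=\frac{\nu_{k,t}+\eta\delta_0+\eta y^{-1}\one_{|\log y|\le R_n}\,dy}{1+\eta+2\eta R_n}.
\]
On $\Omega_n$ and for large $n$, every $\theta'$ in the cell satisfies
\begin{equation}\label{bracket}
\bar L_n(\theta')\le(1+K\eta)^n(1+\eta+2\eta R_n)^n\bar L_n(\gamma)\le2\bar L_n(\gamma).
\end{equation}

\emph{Testing.} Let $P_\gamma$ and $P_*$ be the laws of $(Y_1,\dots,Y_m)$ under $\gamma$ and $\theta^*$, with stationary hidden chains. We have $\|P_\gamma-P_*\|\ge\varepsilon_n-O(\eta R_n)$. For large $n$, there is thus a set $Z$ with $P_\gamma(Z)-P_*(Z)\ge\varepsilon_n/4$. Let $N_n$ count how many of the first $J=\lfloor n/m\rfloor$ consecutive disjoint blocks of length $m$ fall in $Z$.

Under either model and any initial law, condition on the states and observations of the first $i$ blocks. For $j>i$, the conditional probability that block $j$ falls in $Z$ differs from its stationary value by at most $Ce^{-c(j-i)}$. So $\E N_n$ is within $C$ of its stationary value, and the Doob martingale of $N_n$ has increments bounded by a constant. By the Azuma--Hoeffding inequality, both error probabilities of the test
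\[
\{N_n\ge J(P_*(Z)+\varepsilon_n/8)\}
\]
are at most $e^{-2cn\varepsilon_n^2}$ for large $n$, for some $c>0$. Applying the Cauchy--Schwarz inequality on this event and on its complement gives
\[
\int\big(L_n^\circ\,\bar L_n(\gamma)\big)^{1/2}d\mu^{\otimes n}\le2\sqrt K\,e^{-cn\varepsilon_n^2}.
\]

By \eqref{bracket}, Markov's inequality and a union bound over the cells, the conclusion fails at time $n$ with probability at most
\[
\Pb(\Omega_n^c)+2\sqrt{2Kn}\,\exp\big((C-cC_0^2)\log^3n\big).
\]
The constants $c$ and $C$ do not depend on $C_0$, so this is summable when $C_0$ is large.
\end{proof}

The function $\bar L_n$ is unchanged by relabelling. So \eqref{mle} and Lemma \ref{marginal} show that, after relabelling, $\Delta(\hat\theta_n)<\varepsilon_n$ for all large $n$. Lemma \ref{inverse} then gives (iii) with $\kappa=3/2+r$. This completes the proof of Theorem \ref{main}. \qed

\section{Application to the rainfall model}

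\subsection{Mixtures of exponential distributions}

Suppose that the hypotheses of \cite[Theorem 1]{T17} hold and that $T>2dK$. Then A1, A2, A3 and A6 hold. In that setting, $\Q^*$ and the true emission densities are positive. For any initial law $\pi$, the row $\pi F_1^*(Y_1)\Q^*$ therefore has positive entries, and $L_{n,\pi}(\theta^*)/L_n^\circ$ is bounded below by a positive function of $Y_1$. So the estimator of \cite{T17} satisfies \eqref{mle}.

Theorem \ref{main} gives its consistency for $\bar\rho$, at the rate $n^{-1/2}(\log n)^{3/2}$. Convergence of the individual weights and rates, up to their order, follows from compactness and the linear independence of distinct exponential laws.

The same rate for $\bar\rho$ holds when the bounds on the parameters are dropped, when too many exponentials are fitted, or when their number is left free. Assumption A6 also covers gamma and Weibull laws with shape at most one, and generalized Pareto laws with nonnegative shape. For the values $T=365$ and $d=2$ used in \cite{T17}, A1 allows $K\le91$ and A4 allows $K\le6$. The model fitted there has $K=4$.

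\subsection{Length of the period}

In the two examples below, states are integers modulo $K$, and $\mathcal E(1)$ is the exponential law of rate one.

\paragraph{The condition $T>2dK$ cannot be relaxed to $T\ge2dK$.}
Let $K\ge2$ and $T=2dK$. Take $G_k=\frac12\delta_0+\frac12\mathcal E(1)$ and
\[
\Q(k,l)=\frac12\one_{k=l}+\frac1{2K},\qquad s_k(t)=1+\frac12\cos\Big(1+\frac{2\pi k}K-\frac{\pi t}K\Big).
\]
The chain $X_t'=X_t-t$ has transition matrix $\Q'(k,l)=\Q(k,l+1)$. It produces the same observations with the profiles
\[
s_k'(t)=s_{k+t}(t)=1+\frac12\cos\Big(1+\frac{2\pi k}K+\frac{\pi t}K\Big).
\]
Both matrices are positive and invertible, with uniform stationary law. On each day the $K$ scale factors are distinct, since $\pi$ is irrational. The emission laws are therefore linearly independent. Yet $\Q$ and $\Q'$ have different traces, so the two parameters are not relabellings of each other. In particular, Theorem 1 of \cite{T17} needs a condition on the period.

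\paragraph{In A4, $T>4dK^2$ cannot be relaxed to $T\ge dK^2$.}
Let $K\ge3$ and $T=dK^2$. Take independent uniform states, $G_k=\mathcal E(1)$ and
\[
s_k(t)=1+\frac12\cos\Big(\frac{2\pi k}K+\frac{2\pi t}{K^2}\Big).
\]
The profiles are distinct, and A1, A2, A5 and A6 hold. Since $s_k(t+K)=s_{k+1}(t)$, the law of $Y_t$ depends only on $t$ modulo $K$. The same process is thus obtained from the deterministic cycle $X_t'=t$, with constant profiles and with $G_k'$ equal to the law of $Y_k$. So the parameter is not identifiable in $\Theta$.

\section{Conclusion and future work}

Under A1 and A2, unrestricted maximum likelihood is consistent in this model as soon as the true parameter is identifiable. When the states have different profiles and $T>4dK^2$, seasonality identifies the law of the positive rainfall amounts in each state. The only possible ambiguity is how the dry days are shared among the states, and A5 says exactly when there is none.

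Several questions remain open.
\begin{itemize}
\item When $\Q^*$ is singular and some profiles coincide, Theorem \ref{main}(i) still applies, but we have no explicit criterion for identifiability.
\item The best threshold for the period in A4 lies between $dK^2$ and $4dK^2$. We have not tried to optimize the exponent $\kappa$.
\item We took $K$ and $d$ as known and the transition matrix as constant. The periodic transitions of \cite{T19} and the rounded observations of \cite[Section 3]{T17} are not covered.
\end{itemize}

\end{document}
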